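\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Separation Capacity of Arbitrary Random Networks:\\ Energy Distance and Instance Optimality}
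\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirksen, Genzel, Jacques, and Stollenwerk asked when a neural network with random weights makes two classes linearly separable. We give a necessary and sufficient condition that applies to each individual pair of classes and to all fully connected Gaussian architectures at once. Consider two classes on the unit sphere at distance $\delta$. Suppose that some random network with $n$ outputs makes their $\eps$-neighborhoods linearly separable. Its depth, hidden widths, and activations are arbitrary, and no margin is assumed. We prove that the classes then have energy distance at least $(\delta/n)^{\kappa}$, where $\kappa=O(\delta^{-2}\log(1/\eps))$ does not depend on the input dimension $d$. It follows that a single random ReLU-layer of width $d\cdot(n/\delta)^{O(\kappa)}$ separates the classes with margin $(\delta/n)^{O(\kappa)}$. Thus, for fixed $\delta$ and $\eps$, one fixed architecture is optimal up to a polynomial on every instance. The dependence of $\kappa$ on $\eps$ is sharp up to a factor $\log\log(1/\eps)$. The theorem holds for every feature map that is oblivious to the orientation of the data, and it shows that low dimension implies large margin for such maps. The proof combines radial isotropic position with analytic continuation in the time variable of the heat flow.
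\end{abstract}

\noindent\textbf{Keywords:} Random neural networks, linear separability, energy distance, dimension complexity, margin

\section{Introduction}

A neural network with frozen random weights is one of the simplest ways to turn a non-linear classification task into a linear one. Dirksen, Genzel, Jacques, and Stollenwerk \cite{DGJS} formulated the underlying geometric question. Two bounded sets $\X^+,\X^-\subset\R^d$ are \emph{$\delta$-separated} if $\norm{x^+-x^-}\ge\delta$ for all $x^\pm\in\X^\pm$. When does a multi-layer random network $F\colon\R^d\to\R^n$ make such sets \emph{linearly separable}? This means that there are a unit vector $u$ and $b\in\R$ with
\[
\pm\big(\ip{u}{F(x)}+b\big)>0\qquad\text{for all }x\in\X^\pm .
\]
If the left-hand side is always at least $\gamma$, the separation has \emph{margin} $\gamma$.

The stated aim of \cite{DGJS} is an instance-specific answer. That work proves sufficient conditions for a two-layer ReLU-network in terms of covering numbers and mean widths. Sufficient conditions do not tell us which pairs of classes are really hard. Nor do they tell us whether more layers or another activation would succeed where a given architecture fails. We therefore study the following form of the question.

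\begin{problem}\label{prob}
Given $\delta$-separated sets $\X^+$ and $\X^-$, which geometric quantity determines the smallest output dimension and the largest margin that \emph{any} random network can achieve? Is there one architecture that comes close to these values for all pairs of sets?
\end{problem}

Except in Corollary~\ref{cor:ball}, the data are normalized: $\X^\pm$ are non-empty subsets of the unit sphere $\Sph$, with $d\ge3$. We write $\X_\eps=\{z\in\Sph:\dist(z,\X)<\eps\}$. The only property of the competing networks that we use is that they do not know how the data are oriented.

\begin{definition}[Oblivious separation]\label{def:obl}
Let $F\colon\Sph\to\R^n$ be a jointly measurable random map. We say that $F$ \emph{obliviously separates} $\A^+,\A^-\subset\Sph$ \emph{with probability $p>0$} if, for every orthogonal matrix $U$, the sets $F(U\A^+)$ and $F(U\A^-)$ are linearly separable with probability at least $p$.
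\end{definition}

Suppose that $F(x)=\Psi(Wx)$, where $W$ has i.i.d.\ centered Gaussian entries and $\Psi$ is any map independent of $W$. Since $WU$ has the same law as $W$, it is then enough to check $U=I$. Hence Definition~\ref{def:obl} covers every network with a fully connected Gaussian first layer, whatever its depth, biases, activations, skip connections, or normalization. It also covers random Fourier features and polynomial features. The law of $F$ may be designed with full knowledge of $\X^+$ and $\X^-$.

The quantity that answers Problem~\ref{prob} is built from a classical two-sample statistic \cite{SR}.

\begin{definition}[Energy distance]
For probability measures $\mu^+,\mu^-$ on $\Sph$, let
\[
\En(\mu^+,\mu^-)=2\,\E\norm{x^+-x^-}-\E\norm{x^+-\tilde x^+}-\E\norm{x^--\tilde x^-}\in[0,4],
\]
where $x^\pm,\tilde x^\pm\sim\mu^\pm$ are independent. The \emph{energy distance} $\En(\X^+,\X^-)$ is the infimum of $\En(\mu^+,\mu^-)$ over all finitely supported probability measures $\mu^\pm$ on $\X^\pm$.
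\end{definition}

We present the results in order of increasing strength. The most general one, Theorem~\ref{thm:main}, follows in Section~\ref{sec:main}.

\subsection{A First Step: The Best Possible Margin}

Our reference architecture is the random ReLU-layer of \cite{DGJS} with maximal bias one,
\begin{equation}\label{eq:layer}
\Phi(x)=\sqrt{2/m}\,\relu(Wx+b).
\end{equation}
Here $W\in\R^{m\times d}$ is standard Gaussian and $b$ is uniform on $[-1,1]^m$, independently of $W$. Let $w(\X)=\E\sup_{x\in\X}\ip gx\le\sqrt d$ denote the Gaussian mean width. A standard random feature argument gives the following guarantee.

\begin{proposition}[Sufficiency]\label{prop:upper}
Let $\X=\X^+\cup\X^-$, $\En=\En(\X^+,\X^-)>0$, and $\eta\in(0,1)$. If
\[
m\ge C\,\En^{-8}\big(w^2(\X)+\log(2/\eta)\big),
\]
then with probability at least $1-\eta$ the sets $\Phi(\X^+)$ and $\Phi(\X^-)$ lie in the ball of radius $5$ and are linearly separable with margin $c\,\En^4$.
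\end{proposition}

No other architecture can improve this margin by more than a polynomial.

\begin{theorem}[Margins]\label{thm:margin}
Let $\X^\pm$ be $\delta$-separated with $\delta\le\frac12$, and let $F$ be a jointly measurable random map into a Euclidean space. Suppose that for every orthogonal $U$, with probability at least $p$, the sets $F(U\X^\pm)$ lie in the unit ball and are linearly separable with margin $\gamma$. Then $\En(\X^+,\X^-)\ge(\delta p\gamma)^C$.
\end{theorem}

\subsection{Separation Without a Margin}

The question about the output dimension is harder. A separating hyperplane may rely on cancellations between huge coefficients, and kernel methods do not see such cancellations. For general concept classes, polynomial dimension is compatible with an exponentially small optimal margin \cite{BVW,She}. The central result of this article is that this cannot happen here, as long as the separation tolerates small perturbations of the input.

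\begin{theorem}[Instance optimality]\label{thm:opt}
There is an absolute constant $C$ with the following property. Let $0<\eps\le\delta\le\frac12$, and let $\X^+,\X^-\subset\Sph$ be $\delta$-separated. Suppose that some random map into $\R^n$ obliviously separates $\X^+_\eps$ and $\X^-_\eps$ with probability $p$. Put
\[
N=\Big(\frac{n}{\delta p}\Big)^{\kappa},\qquad \kappa=C\delta^{-2}\log(1/\eps).
\]
Then $\En(\X^+,\X^-)\ge1/N$. Moreover, if $m\ge N\big(w^2(\X^+\cup\X^-)+\log(2/\eta)\big)$, then with probability at least $1-\eta$ the layer \eqref{eq:layer} makes $\X^+$ and $\X^-$ linearly separable with margin $1/N$.
\end{theorem}

The number $N$ depends neither on $d$ nor on the size of the hidden layers of the competitor. If $\eps\le\delta/2$, one can apply the theorem to $\X^\pm_{\eps/2}$ with parameters $\delta/2$ and $\eps/2$, so the ReLU-layer also retains half of the robustness.

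\subsection{A Necessary and Sufficient Condition}

Since $\kappa$ is logarithmic in $1/\eps$, very small neighborhoods are enough. This leads to an exact equivalence. Call a sequence indexed by $d$ \emph{moderate} if it is bounded by $\exp((\log d)^{O(1)})$, and \emph{non-negligible} if its reciprocal is moderate.

\begin{corollary}[Characterization]\label{cor:char}
Fix $\delta\in(0,\frac12]$, and let $\X^\pm=\X^\pm(d)\subset\Sph$ be $\delta$-separated. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For some non-negligible $\eps$, some random map of moderate output dimension obliviously separates $\X^\pm_\eps$ with non-negligible probability.
\item The energy distance $\En(\X^+,\X^-)$ is non-negligible.
\item For some non-negligible $\eps$, a layer \eqref{eq:layer} of moderate width separates $\X^\pm_\eps$ with non-negligible margin, with probability at least $1-e^{-d}$.
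\end{enumerate}
\end{corollary}

\begin{remark}[Controlling the energy distance]
(1) \emph{Large sets can be easy.} Let $P$ be an orthogonal projection of rank $\lfloor d/2\rfloor$, and let $\X^\pm=\{x:\pm(\norm{Px}^2-\frac12)\ge\frac14\}$. These sets have mean width of order $\sqrt d$, so the bounds of \cite{DGJS,GMS} are exponential in $d$. However, the second moment matrices of any $\mu^+$ and $\mu^-$ differ by at least $1/(2\sqrt d)$ in Frobenius norm. The term $M_2$ in \eqref{eq:series} below therefore gives $\En(\X^+,\X^-)\gtrsim1/d$.

(2) \emph{Unstructured labels are hard.} Split $K$ points at random into two halves, with uniform measures $\mu^\pm$. Then $\E\,\En(\mu^+,\mu^-)=\frac{4}{K^2(K-1)}\sum_{i\ne j}\norm{x_i-x_j}\le 8/K$. Now take $K=e^{\Theta(d)}$ points at mutual distance at least $\frac12$. For most splits and fixed $\eps$, Theorem~\ref{thm:opt} shows that every random network needs $e^{\Omega(d)}$ outputs to succeed with constant probability. This holds even if the architecture is chosen after seeing the labels.
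\end{remark}

\subsection{Proof Strategy}

We describe the proof of Theorem~\ref{thm:opt}. Assume that $\mu^\pm$ on $\X^\pm$ have a tiny energy distance. By averaging, a single realization of $F$ separates a $p$-fraction of all rotated copies of the classes. Following Forster \cite{For}, we apply a linear map and normalize, so that the features $B(z)$ are unit vectors in isotropic position. Let $A(U)$ be the unit normal of the hyperplane that handles the rotation $U$. Then $\ip{A(U)}{B(z)}^2$ has mean about $1/n$ for a \emph{uniform} point $z$. By itself this says nothing about the classes, whose neighborhoods may have exponentially small measure.

We connect the two situations by running a Brownian motion $Z_t$ on the sphere from a random data point with label $y=\pm1$. Up to normalization, let
\[
L(t)=\E\,y\ip{A(U)}{B(UZ_t)},\qquad Q(t)=\E\ip{A(U)}{B(UZ_t)}^2 .
\]
Small energy distance makes $L(t)$ tiny. For short times, $Z_t$ stays in the correctly classified neighborhood, so $Q(t)\le L(t)$ up to a negligible error. Thus $Q$ is tiny on a short interval near zero, while $Q(\infty)\gtrsim p/n$.

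The function $Q$ is bounded and holomorphic for $\operatorname{Re}t>0$. The key observation is that $\delta$-separated measures with small energy distance must be spread out. As a result, $Q$ extends, up to a tiny error, \emph{backwards in time} to the half-plane $\operatorname{Re}t>-\delta^2/8$. In this larger domain the short interval has harmonic measure at least of order $\delta^2/\log(1/\eps)$. The two values of $Q$ are then incompatible unless $n$ is large.

\subsection{Related Literature}

\paragraph{Separation by random networks.}
The two-layer guarantee of \cite{DGJS} requires a width that is exponential in a squared mean width. Ghosal, Mahankali, and Sun \cite{GMS} showed that one layer suffices, again with an exponential bound of this type. For finite sets, Becchetti, Russo, and Skorupinski \cite{BRS} obtain widths that are linear in the number of points. Liu and Yang \cite{LY} treat unions of convex sets. For a family of cones they prove matching width lower bounds, which are quadratic in the mean width. We are not aware of an earlier necessary condition that matches a sufficient one for every instance and every architecture.

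\paragraph{Kernels and random features.}
Proposition~\ref{prop:upper} uses familiar ideas: Hermite expansions of network kernels \cite{DFS}, and the transfer of a kernel margin to finitely many random features \cite{BBV,RR}. The energy distance is known to be a kernel discrepancy \cite{SSGF}. Bietti and Bach \cite{BB} showed that deep and shallow ReLU kernels on the sphere have essentially the same eigenvalue decay. Theorem~\ref{thm:margin} is a dimension-free statement in this spirit. Averaging over rotations was used in \cite{DLS,WL} to prove lower bounds for general linear methods. The random feature lower bounds of \cite{YS,KMS,WL} concern approximation in mean square, and they do not exclude a function that merely has the right sign.

\paragraph{Dimension versus margin.}
The least dimension in which a family of labelings is linearly realizable is its dimension complexity, or sign-rank; see \cite{KMS}. A large margin implies a low dimension by random projection, but the converse fails exponentially \cite{BVW,She}. Forster \cite{For} proved that a low dimension gives a large margin \emph{on average}, using the radial isotropic position (see also \cite{Bar}). This is our starting point. Razborov and Sherstov \cite{RS} apply Forster's method by constructing hard distributions that dominate a multiple of the uniform distribution on most of the domain. Bun and Juvekar \cite{BJ} recently used the method to show that small sign-rank is not preserved under intersection. In our setting the hard distribution is arbitrary and cannot be designed. Analytic continuation is what lets us work with it.

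\subsection{Overview and Notation}

Section~\ref{sec:main} states the main result and discusses its sharpness. Sections~\ref{sec:harm} and~\ref{sec:heat} develop the two tools. Section~\ref{sec:proof} proves the main result, and Section~\ref{sec:rest} proves all other statements.

The letters $c,C>0$ denote absolute constants that may change between occurrences, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. Norms are Euclidean unless indicated. We write $\sigma$ for the uniform probability measure on $\Sph$. Inside expectations, $U$ is Haar distributed on the orthogonal group $O(d)$.

\section{Main Result and Its Sharpness}\label{sec:main}

The general statement concerns a single pair of measures. It allows a small fraction of the pairs with opposite labels to be closer than $\delta$.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\ge3$ and $0<\eps\le\delta\le\frac12$. Let $\mu^\pm$ be finitely supported probability measures on $\Sph$, and put
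\begin{equation}\label{eq:theta}
\theta=\En(\mu^+,\mu^-)+(\mu^+\otimes\mu^-)\big\{(x,y):\norm{x-y}<\delta\big\}.
\end{equation}
If some random map into $\R^n$ obliviously separates the $\eps$-neighborhoods of the supports of $\mu^+$ and $\mu^-$ with probability $p$, then
\[
\theta\ \ge\ \Big(\frac{\delta p}{n}\Big)^{C\delta^{-2}\log(1/\eps)} .
\]
\end{theorem}

To prove a lower bound against all random networks, it is therefore enough to exhibit two distributions and estimate average distances. The next result shows that the exponent must grow almost as fast as $\log(1/\eps)$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $k\ge1$ be an integer and $0<\eps\le1/(8k)$. There are $d\lesssim k\log(1/\eps)$ and finite $\frac12$-separated sets $\X^\pm\subset\Sph$ with $\En(\X^+,\X^-)\lesssim\eps^k$, such that a map into dimension $n\le(C\log(1/\eps))^k$ obliviously separates $\X^\pm_\eps$ with probability one.
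\end{proposition}

Consequently, for $\delta=\frac12$ the factor $\log(1/\eps)$ cannot be replaced by $o(\log(1/\eps)/\log\log(1/\eps))$. In particular, the neighborhoods cannot be omitted.

If the data are not normalized, an oblivious map is free to compute any function of $\norm x$. Up to a polynomial, this is the only new possibility. Let $\ell=\lceil4/\eps\rceil$, let $\mathbf e_0,\dots,\mathbf e_\ell$ be the standard basis of $\R^{\ell+1}$, and define on the unit ball
\[
\tilde\Phi(x)=\mathbf e_{\lceil \ell\norm x\rceil}\otimes\big(\Phi(x/\norm x),1\big)\in\R^{(\ell+1)(m+1)},
\]
where $\Phi(x/\norm x)$ is read as $0$ for $x=0$. Definition~\ref{def:obl} extends verbatim to maps on $\R^d$.

\begin{corollary}[Data in the unit ball]\label{cor:ball}
Let $\X^\pm$ be $\delta$-separated subsets of the unit ball, with $0<2\eps\le\delta\le\frac12$. Suppose that some random map $\R^d\to\R^n$ obliviously separates their open $\eps$-neighborhoods in $\R^d$ with probability $p$. If
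\[
m\ge\big(n/(\delta p)\big)^{C\delta^{-2}\log(1/\eps)}\big(d+\log(1/\eta)\big),
\]
then $\tilde\Phi(\X^+)$ and $\tilde\Phi(\X^-)$ are linearly separable with probability at least $1-\eta$.
\end{corollary}

\begin{remark}[Scope]
We do not know whether the factor $\delta^{-2}$ in the exponent is necessary, and we have not optimized the absolute exponents. The results concern exact separation, as in \cite{DGJS}, and not classification with a constant error rate. Architectures that exploit a preferred coordinate system, such as convolutional networks, need not be oblivious.
\end{remark}

\section{Energy Distance and Spherical Harmonics}\label{sec:harm}

In this section, $\mu^\pm$ are finitely supported probability measures on $\Sph$, $\delta\in(0,\frac12]$, and $\theta$ is given by \eqref{eq:theta}. We write
\[
\nu=\mu^+-\mu^-,\qquad \mu=\mu^++\mu^- .
\]
The goal is to show that if $\theta$ is small, then the spectrum of $\nu$ is small and the spectrum of $\mu$ decays exponentially, up to a small error.

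We use standard facts on spherical harmonics; see \cite[Chapter~1 and Appendix~B]{DX}. The harmonics of degree $k$ form a space of dimension
\[
D_k=\frac{(2k+d-2)\,(k+d-3)!}{k!\,(d-2)!},
\]
on which the Laplace--Beltrami operator $\Delta$ acts as multiplication by $-(d-2)\Lambda_k$, where
\[
\Lambda_k=k+\frac{k^2}{d-2}.
\]
Note that $\Lambda_0=0$ and $\Lambda_{k+1}-\Lambda_k\ge1$. Let $P_k$ be the associated Gegenbauer polynomial, normalized by $P_k(1)=1$. For a finitely supported signed measure $\rho$, put
\[
e_k(\rho)=\iint P_k(\ip xy)\,d\rho\,d\rho,\quad
M_j(\rho)=\iint\ip xy^j\,d\rho\,d\rho,\quad
V_j(\rho)=\iint\Big(\frac{1+\ip xy}2\Big)^jd\rho\,d\rho .
\]
The three kernels are positive semidefinite, so these numbers are non-negative. If $B$ is a square-integrable vector-valued function on $\Sph$ with harmonic components $B_k$, the Funk--Hecke formula gives $\E\ip{B(Ux)}{B(Uy)}=\sum_k\norm{B_k}_{L^2}^2P_k(\ip xy)$. Therefore
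\begin{equation}\label{eq:planch}
\E\Big\|\int B(Ux)\,d\rho(x)\Big\|^2=\sum_{k\ge0}\norm{B_k}_{L^2}^2\,e_k(\rho).
\end{equation}

For $|s|\le1$ we have $1-\sqrt{1-s}=\sum_{j\ge1}\beta_js^j$, where $\beta_j\asymp j^{-3/2}$ and $\sum_j\beta_j=1$. Also $\En(\mu^+,\mu^-)=-\iint\norm{x-y}\,d\nu\,d\nu$, the measure $\nu$ has total mass zero, and $\frac12(1+\ip xy)=1-\frac14\norm{x-y}^2$. Hence
\begin{equation}\label{eq:series}
\En(\mu^+,\mu^-)=\sqrt2\sum_{j\ge1}\beta_jM_j(\nu)=2\sum_{j\ge1}\beta_jV_j(\nu).
\end{equation}
Since $V_j(\mu)-V_j(\nu)=4\iint(1-\frac14\norm{x-y}^2)^j\,d\mu^+d\mu^-$, it follows that for $j\ge1$,
\begin{equation}\label{eq:V}
V_j(\nu)\le Cj^{3/2}\theta,\qquad V_j(\mu)\le Cj^{3/2}\theta+4e^{-\delta^2j/4}.
\end{equation}
The next lemma transfers these bounds to single harmonics, with constants independent of $d$.

\begin{lemma}\label{lem:spec}
For all $k\ge1$,
\[
e_k(\nu)\lesssim\Lambda_k^{5/2}\theta,\qquad e_k(\mu)\lesssim\Lambda_k^{5/2}\theta+\Lambda_ke^{-\delta^2\Lambda_k/2}.
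\]
\end{lemma}

\begin{proof}
Expand $(\frac{1+t}2)^j=\sum_{l=0}^j\pi_j(l)P_l(t)$. With $\alpha=(d-3)/2$, the coefficient $\pi_j(l)$ equals $D_l\int_{-1}^1(1+t)^jP_l(t)(1-t^2)^\alpha\,dt$ times a positive factor independent of $l$. Rodrigues' formula reads
\[
P_l(t)(1-t^2)^\alpha=\frac{(-1)^l\,\Gamma(\alpha+1)}{2^l\,\Gamma(l+\alpha+1)}\frac{d^l}{dt^l}(1-t^2)^{l+\alpha}.
\]
Integrating by parts $l$ times and evaluating a beta integral, we obtain
\[
\pi_j(l)=C_{j,d}\,\frac{D_l}{(j-l)!\,(j+l+d-2)!}
\]
with $C_{j,d}>0$. Setting $t=1$ shows that $\pi_j$ is a probability vector. For $0\le l<j$,
\[
\frac{\pi_j(l+1)}{\pi_j(l)}=\Big(1+\frac{(d-2)(2l+d-1)}{(2l+d-2)(l+1)}\Big)\frac{j-l}{j+l+d-1}.
\]
This ratio is at least one if and only if $j\ge J_l:=2l+1+\frac{2l(l+1)}{d-2}$. The sequence $J_l$ is increasing, and $j=\lceil2\Lambda_k\rceil$ satisfies $J_{k-1}\le j<J_k$. For this $j$, the largest entry of $\pi_j$ is therefore $\pi_j(k)$, and so $\pi_j(k)\ge1/(j+1)$.

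Since all $e_l(\rho)$ are non-negative, we get $e_k(\rho)\le(j+1)V_j(\rho)$ for every $\rho$. Now apply \eqref{eq:V} and use $j+1\le4\Lambda_k$.
\end{proof}

We also need a crude bound that depends on $d$. It will absorb the probability that a Brownian motion leaves a small cap.

\begin{lemma}\label{lem:crude}
There is an absolute constant $C_0>0$ such that $\theta\ge\delta^{C_0d}$.
\end{lemma}

\begin{proof}
Using a $\delta/4$-net, partition $\Sph$ into at most $(9/\delta)^d$ cells of diameter at most $\delta/2$. We keep only the pairs in a common cell and apply the Cauchy--Schwarz inequality to the masses of the cells. This gives
\[
V_j(\mu)\ge4(\delta/9)^d(1-\delta^2/16)^j\ge4(\delta/9)^de^{-\delta^2j/8}.
\]
By \eqref{eq:V}, $j^{3/2}\theta\gtrsim e^{-\delta^2j/8}\big((\delta/9)^d-e^{-\delta^2j/8}\big)$. The choice $j=\lceil8\delta^{-2}(d+1)\log(9/\delta)\rceil$ yields $\theta\gtrsim j^{-3/2}(\delta/9)^{2d+1}$. The claim follows because $\delta\le\frac12$.
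\end{proof}

\section{Heat Flow and Propagation of Smallness}\label{sec:heat}

Let $H_t=\exp(t\Delta/(d-2))$ be the heat semigroup on $\Sph$. It commutes with rotations and multiplies harmonics of degree $k$ by $e^{-t\Lambda_k}$. Let $Z_t^x$ be the associated Brownian motion started at $x$, so that $H_tf(x)=\E f(Z_t^x)$. Its density with respect to $\sigma$ is jointly continuous in all variables for $t>0$. Since $\Lambda_k\ge k$,
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\Lambda_k^\alpha e^{-s\Lambda_k}\lesssim s^{-\alpha}\sum_{k\ge1}e^{-sk/2}\lesssim s^{-\alpha-1}\qquad(0<s\le1,\ 0\le\alpha\le2).
\end{equation}

\begin{lemma}\label{lem:tail}
For all $x\in\Sph$ and $t,\eps>0$, we have $\PP(\norm{Z_t^x-x}\ge\eps)\le(18t/\eps^2)^d$.
\end{lemma}

\begin{proof}
Let $f(z)=1-\ip zx=\frac12\norm{z-x}^2$. Then $\Delta f=(d-1)(1-f)$ and $\norm{\nabla f}^2=f(2-f)$. For integers $1\le q\le d$, it follows that
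\[
\Delta f^q\le q\big(d-1+2(q-1)\big)f^{q-1}\le9q(d-2)f^{q-1}.
\]
Thus $\partial_tH_tf^q(x)\le9q\,H_tf^{q-1}(x)$. As $f(x)=0$, induction gives $H_tf^q(x)\le(9t)^q$. Apply Markov's inequality with $q=d$.
\end{proof}

\begin{lemma}\label{lem:dirichlet}
Let $A$ and $B$ be measurable maps from $O(d)$ and $\Sph$, respectively, into the unit ball of a Euclidean space. Let $\rho$ be a finitely supported signed measure. Then for $t>0$,
\[
\int\E\ip{A(U)}{H_tB(Ux)}\,d\rho(x)=\sum_{k\ge0}c_ke^{-t\Lambda_k},
\]
where $|c_k|\le\sqrt{e_k(\rho)}$ and $c_0=\rho(\Sph)\,\ip{\E A(U)}{\int B\,d\sigma}$.
\end{lemma}

\begin{proof}
The series $H_tB=\sum_ke^{-t\Lambda_k}B_k$ converges in $L^2(\sigma)$, and $Ux$ has law $\sigma$ for each $x$. So the identity holds with $c_k=\E\ip{A(U)}{\int B_k(Ux)\,d\rho(x)}$. The bound follows from the Cauchy--Schwarz inequality and \eqref{eq:planch} applied to $B_k$.
\end{proof}

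A series of this form that converges slightly to the left of zero cannot be very small on a short interval, unless its constant term is small. The proof is a version of the classical two-constants theorem. It uses Ingham's inequality \cite{Ing}: if $\Lambda_{k+1}-\Lambda_k\ge1$ and $\sum_k|\alpha_k|<\infty$, then
\[
\sum_k|\alpha_k|^2\le C\int_{-2\pi}^{2\pi}\Big|\sum_k\alpha_ke^{-is\Lambda_k}\Big|^2ds .
\]

\begin{lemma}\label{lem:prop}
Let $0<\tau\le a\le1$, and let $h(z)=\sum_{k\ge0}c_ke^{-z\Lambda_k}$ with $c_0\ne0$ and $\sum_k|c_k|e^{a\Lambda_k}\le M$. Then
\[
\max_{t\in[\tau,2\tau]}|h(t)|\ \ge\ M\Big(\frac{c\,|c_0|}{M}\Big)^{Ca^{-1}\log(2a/\tau)} .
\]
\end{lemma}

\begin{proof}
On the half-plane $\operatorname{Re}z\ge-a$, the function $h$ is continuous and bounded by $M$, and it is holomorphic in the interior. Ingham's inequality with $\alpha_k=c_ke^{-3\Lambda_k}$ gives a point $z_0$ with
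\[
\operatorname{Re}z_0=3,\qquad|\operatorname{Im}z_0|\le2\pi,\qquad|h(z_0)|\ge c|c_0|.
\]
In particular $h\not\equiv0$, so $M_0:=\max_{[\tau,2\tau]}|h|$ lies in $(0,M]$. Consider the Green potential
\[
G(z)=\frac1\tau\int_\tau^{2\tau}\log\frac{|z+s+2a|}{|z-s|}\,ds .
\]
It is bounded and continuous on the half-plane, harmonic off $[\tau,2\tau]$, and zero on the line $\operatorname{Re}z=-a$. For $z\in[\tau,2\tau]$,
\[
G(z)\le\log(6a)+\log(2e/\tau)=:G_*\lesssim\log(2a/\tau).
\]
For $s\in[\tau,2\tau]$ we have $|z_0+s+2a|^2-|z_0-s|^2=4(s+a)(3+a)\ge12a$ and $|z_0-s|^2\le49$. Hence $G(z_0)\gtrsim a$.

The function $\log(|h|/M)+\log(M/M_0)\,G/G_*$ is subharmonic and bounded above on the open half-plane with $[\tau,2\tau]$ removed. Its upper limit is at most zero at every finite boundary point. By the extended maximum principle \cite[Theorem~3.6.9]{Ran}, it is non-positive. Evaluating at $z_0$ gives
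\[
\log\frac M{M_0}\le\frac{G_*}{G(z_0)}\log\frac{M}{c|c_0|},
\]
which is the claim.
\end{proof}

\section{Proof of the Main Result (Theorem~\ref{thm:main})}\label{sec:proof}

We need the radial isotropic position of \cite{For,Bar} for a continuous distribution. We include the short variational proof.

\begin{lemma}\label{lem:forster}
Let $Y=Y_0+r\xi$, where $Y_0$ is a random unit vector in $\R^{n+1}$, $\xi$ is an independent standard Gaussian vector, and $r>0$. There is an invertible matrix $T$ such that $B=TY/\norm{TY}$ satisfies $\E\,B\otimes B=I/(n+1)$.
\end{lemma}

\begin{proof}
For unit vectors $u$, the densities of $\ip uY$ are bounded by $1/r$. Hence $K:=\inf_u\E\log|\ip uY|$ is finite. The function $f(T)=\E\log\norm{TY}$ is finite and continuous on $\{\det T=1\}$. Using a top singular vector of $T$, we see that $f(T)\ge\log\norm T_{\mathrm{op}}+K$. So $f$ attains its minimum at some $T$.

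For a matrix $S$ of trace zero, differentiating $f(e^{sS}T)$ at $s=0$ gives $\E\ip{SB}{B}=0$. Thus $\E\,B\otimes B$ is a multiple of the identity, and its trace is one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\theta\le1$. Let $\A^\pm$ be the $\eps$-neighborhoods of the supports of $\mu^\pm$, and let $\nu,\mu$ be as in Section~\ref{sec:harm}. Put
\[
\tau=\eps^{C_0+8},\qquad a=\delta^2/8 .
\]
Then $\tau\le a$ and $36\tau/\eps^2\le\eps^{C_0}\le\delta^{C_0}$. By Lemmas~\ref{lem:crude} and~\ref{lem:tail}, we have $\theta>0$ and
\begin{equation}\label{eq:escape}
\PP\big(\norm{Z_t^x-x}\ge\eps\big)\le\theta\qquad\text{for all }x\in\Sph,\ 0<t\le2\tau .
\end{equation}

\paragraph{Step 1: Fixing the network.}
Write $F_\omega$ for the realizations of the random map, and let $\varphi_\omega(z)\in\R^{n+1}$ be the vector $(F_\omega(z),1)$ divided by its norm. Call $(\omega,U)$ \emph{good} if some $v\in\R^{n+1}$ satisfies
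\begin{equation}\label{eq:good}
\pm\ip{v}{\varphi_\omega(Uz)}>0\qquad\text{for $\sigma$-almost all }z\in\A^\pm .
\end{equation}
By Fubini's theorem, the triples $(\omega,U,v)$ satisfying \eqref{eq:good} form a measurable set. By the measurable projection and selection theorems \cite[Theorems~III.22 and~III.23]{CV}, the good pairs form a measurable set and $v$ can be chosen measurably, after completing the measures.

For every $U$, the pair $(\omega,U)$ is good with probability at least $p$. So we can fix $\omega$ such that the good $U$ have Haar measure $p'\ge p$. Write $\varphi=\varphi_\omega$. Let $v(U)$ be a measurable choice in \eqref{eq:good} for good $U$, and put $v(U)=0$ otherwise.

\paragraph{Step 2: Normalizing the features.}
Let $Z\sim\sigma$, let $\xi$ be standard Gaussian in $\R^{n+1}$, and take $U,Z,\xi$ and the Brownian motions to be independent. Let $K_\tau<\infty$ bound the density of $Z_t^x$ for all $x$ and all $t\in[\tau,2\tau]$. By dominated convergence, we can choose $r>0$ so small that
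\begin{equation}\label{eq:flip}
K_\tau\cdot\PP\Big(0<|\ip{v(U)}{\varphi(UZ)}|\le r\,|\ip{v(U)}{\xi}|\Big)\le\theta .
\end{equation}
Apply Lemma~\ref{lem:forster} to $\varphi(Z)+r\xi$, and use the resulting matrix $T$ to define
\[
B(z,\xi)=\frac{T(\varphi(z)+r\xi)}{\norm{T(\varphi(z)+r\xi)}},\qquad
A(U)=\frac{(T^{-1})^{\mathsf T}v(U)}{\norm{(T^{-1})^{\mathsf T}v(U)}},
\]
with $A(U)=0$ if $U$ is not good. The random variable
\[
q_t^x=\ip{A(U)}{B(UZ_t^x,\xi)}\in[-1,1]
\]
has the same sign as $\ip{v(U)}{\varphi(UZ_t^x)+r\xi}$. Combining \eqref{eq:escape}, \eqref{eq:good}, and \eqref{eq:flip}, we obtain
\begin{equation}\label{eq:sign}
\PP(\pm q_t^x<0)\le2\theta\qquad\text{for }x\in\operatorname{supp}\mu^\pm,\ t\in[\tau,2\tau].
\end{equation}

\paragraph{Step 3: The second moment is small at short times.}
Define
\[
L(t)=\int\E\,q_t^x\,d\nu(x),\qquad Q(t)=\int\E\,(q_t^x)^2\,d\mu(x).
\]
Every $q\in[-1,1]$ satisfies $q^2\le q+2\cdot\mathbf 1_{\{q<0\}}$. We apply this to $\pm q_t^x$ and use \eqref{eq:sign}. This gives $0\le Q(t)\le L(t)+8\theta$ on $[\tau,2\tau]$.

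Lemma~\ref{lem:dirichlet} applies to $L$, with the maps $A$ and $z\mapsto\E_\xi B(z,\xi)$ and with $\rho=\nu$. The constant term vanishes because $\nu(\Sph)=0$. By Lemma~\ref{lem:spec} and \eqref{eq:sum}, for $t\ge\tau$,
\[
|L(t)|\lesssim\sqrt\theta\,\sum_{k\ge1}\Lambda_k^{5/4}e^{-\tau\Lambda_k}\lesssim\tau^{-3}\sqrt\theta .
\]
Since $\theta\le1$, we conclude that
\begin{equation}\label{eq:Qsmall}
0\le Q(t)\lesssim\tau^{-3}\sqrt\theta\qquad\text{for }t\in[\tau,2\tau].
\end{equation}

\paragraph{Step 4: Analytic continuation.}
Lemma~\ref{lem:dirichlet} also applies to $Q$. This time we use the maps $A\otimes A$ and $z\mapsto\E_\xi[B(z,\xi)\otimes B(z,\xi)]$, whose Frobenius norms are at most one, and $\rho=\mu$. Thus $Q(t)=\sum_kc_ke^{-t\Lambda_k}$ with $|c_k|\le\sqrt{e_k(\mu)}$. By the choice of $T$,
\[
c_0=2\Big\langle\E\,A\otimes A,\frac I{n+1}\Big\rangle=\frac{2p'}{n+1}\in\Big[\frac pn,1\Big].
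\]
By Lemma~\ref{lem:spec}, for $k\ge1$ we can write $c_k=c_k'+c_k''$ with
\[
|c_k'|\lesssim\Lambda_k^{1/2}e^{-2a\Lambda_k},\qquad|c_k''|\lesssim\Lambda_k^{5/4}\sqrt\theta .
\]
Let $h(z)=c_0+\sum_{k\ge1}c_k'e^{-z\Lambda_k}$. By \eqref{eq:sum} and \eqref{eq:Qsmall}, $|h|\lesssim\tau^{-3}\sqrt\theta$ on $[\tau,2\tau]$. By \eqref{eq:sum} again, $h$ satisfies the hypothesis of Lemma~\ref{lem:prop} with $M=C\delta^{-3}\ge1$. As $\log(2a/\tau)\lesssim\log(1/\eps)$, that lemma gives
\[
\tau^{-3}\sqrt\theta\ \gtrsim\ \Big(\frac{c\,\delta^3p}{n}\Big)^{C\delta^{-2}\log(1/\eps)} .
\]
Finally, $\delta p/n\le\delta\le\frac12$ and $\tau\ge2^{-C\log(1/\eps)}$. So the constants and the power of $\tau$ can be absorbed by enlarging $C$ in the exponent.
\end{proof}

\section{Proofs of the Remaining Results}\label{sec:rest}

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $g$ be standard Gaussian in $\R^d$, let $b$ be independent and uniform on $[-1,1]$, and put $\psi_x(g,b)=\relu(\ip gx+b)$. For finitely supported probability measures $\mu^\pm$ on $\X^\pm$, let $\psi_\nu=\int\psi_x\,d\nu(x)$. We first show that $\norm{\psi_\nu}_{L^1}\gtrsim\En^4$.

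Let $h_j$ be the orthonormal Hermite polynomials for the standard Gaussian density $\phi$. Let $\alpha_j(b)$ be the Hermite coefficients of $s\mapsto\relu(s+b)$. Since $\E\,h_j(\ip gx)h_l(\ip gy)=\mathbf 1_{\{j=l\}}\ip xy^j$, we have
\[
\norm{\psi_\nu}_{L^2}^2=\sum_{j\ge1}\E[\alpha_j(b)^2]\,M_j(\nu).
\]
Integration by parts gives $\alpha_1(b)=\int_{-b}^\infty\phi$ and $\alpha_j(b)=h_{j-2}(-b)\phi(b)/\sqrt{j(j-1)}$ for $j\ge2$. Uniformly on $[-1,1]$, the classical asymptotic formula \cite[Section~8.22]{Sze} states that
\[
h_j(b)e^{-b^2/4}=\Big(\frac2{\pi j}\Big)^{1/4}\Big(\cos\big(b\sqrt{j+1/2}-j\pi/2\big)+o(1)\Big).
\]
Hence $\E[\alpha_j(b)^2]\gtrsim j^{-5/2}$ for all $j\ge1$. Splitting \eqref{eq:series} at an index $J$ and using $M_j(\nu)\le4$, we get
\[
\En\lesssim J\norm{\psi_\nu}_{L^2}^2+J^{-1/2}.
\]
The choice $J=\lceil C\En^{-2}\rceil$ gives $\norm{\psi_\nu}_{L^2}^2\gtrsim\En^3$. By H\"older's inequality, $\norm{\psi_\nu}_{L^2}^2\le\norm{\psi_\nu}_{L^1}^{3/4}\norm{\psi_\nu}_{L^5}^{5/4}$, and $\norm{\psi_\nu}_{L^5}\lesssim1$. Thus $\norm{\psi_\nu}_{L^1}\ge\gamma_0:=c\,\En^4$.

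The functions $\psi_\nu$ form a convex set. By the Hahn--Banach theorem, there is a measurable function $v(g,b)$ with $|v|\le1$ and
\[
\E\big[v\cdot(\psi_{x^+}-\psi_{x^-})\big]\ge\gamma_0\qquad\text{for all }x^\pm\in\X^\pm .
\]
Let $(g_i,b_i)$ be the neurons of $\Phi$. The process
\[
Y_x=m^{-1/2}\sum_{i=1}^m\big((v\psi_x)(g_i,b_i)-\E[v\psi_x]\big)
\]
has sub-Gaussian increments, $\norm{Y_x-Y_y}_{\psi_2}\lesssim\norm{x-y}$, because $|v\psi_x-v\psi_y|\le|\ip g{x-y}|$. By Talagrand's comparison inequality \cite[Theorems~8.5.5 and~8.6.1]{Ver}, with probability at least $1-\eta/2$,
\[
\sup_{x,y\in\X}|Y_x-Y_y|\le C\big(w(\X)+\sqrt{\log(2/\eta)}\big)\le\gamma_0\sqrt m/4 .
\]
On this event, the vector $u=m^{-1/2}(v(g_i,b_i))_{i\le m}$ has norm at most one and satisfies
\[
\ip u{\Phi(x^+)-\Phi(x^-)}\ge\tfrac34\sqrt2\,\gamma_0\ge\gamma_0\qquad\text{for all }x^\pm\in\X^\pm .
\]
This gives margin $\gamma_0/2$.

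Finally, $\E\sup_{x\in\X}\norm{Wx}\le\sqrt m+w(\X)$ by Chevet's inequality. By Gaussian concentration, the supremum is at most $2\sqrt m$ with probability at least $1-\eta/2$. Then $\norm{\Phi(x)}\le3\sqrt2<5$ on $\X$. \qed

\subsection{Proof of Theorem~\ref{thm:margin}}

Fix finitely supported $\mu^\pm$ on $\X^\pm$, so that $\theta=\En(\mu^+,\mu^-)$. Put $s=p\gamma^2\le1$ and $B=F\cdot\mathbf 1_{\{\norm F\le1\}}$. On the event of success for $U$, we have $\norm{\int B(Ux)\,d\nu}\ge2\gamma$. Averaging \eqref{eq:planch} over $F$ gives $\sup_ke_k(\nu)\ge4s$. So $e_k(\nu)\ge s$ for some $k\ge1$.

Laplace's formula states that $P_k(t)=\E(t+iv_1\sqrt{1-t^2})^k$ for $v$ uniform on $\mathbb S^{d-2}$. Here $v_1^2\le v_1^2/(v_1^2+v_2^2)=\cos^2\vartheta$ with a uniform angle $\vartheta$. Therefore
\begin{equation}\label{eq:laplace}
|P_k(t)|\le\E\exp\big(-\tfrac k2(1-t^2)\sin^2\vartheta\big)\lesssim\big(k(1-t^2)\big)^{-1/2}.
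\end{equation}
Let $j=\lceil C\delta^{-2}\log(2/s)\rceil$ and $r=(2j)^{-1/2}$. Every cap $\mathcal K$ of Euclidean radius $r$ satisfies
\[
V_j(\mu)\ge(1-r^2)^j\mu(\mathcal K)^2\ge\tfrac12\mu(\mathcal K)^2 .
\]
If $y$ lies outside the caps of radius $r$ around $x$ and $-x$, then $1-\ip xy^2\ge r^2/2$. Together with \eqref{eq:V} and \eqref{eq:laplace}, this gives
\[
s\le\iint|P_k(\ip xy)|\,d\mu\,d\mu\lesssim j^{3/4}\sqrt\theta+e^{-\delta^2j/8}+\sqrt{j/k}.
\]
By the choice of $j$, the middle term can be absorbed into the left-hand side. So either $\theta\gtrsim s^2j^{-3/2}$, or $k\lesssim j/s^2$. In the second case, Lemma~\ref{lem:spec} and $\Lambda_k\le2k^2$ give $\theta\gtrsim sk^{-5}\gtrsim s^{11}j^{-5}$. As $j\lesssim\delta^{-2}/s$, both cases yield $\theta\gtrsim\delta^{10}s^{16}$. Take the infimum over $\mu^\pm$. \qed

\subsection{Proofs of Theorem~\ref{thm:opt} and Corollary~\ref{cor:char}}

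For finitely supported measures on $\delta$-separated sets, the second term in \eqref{eq:theta} vanishes. Theorem~\ref{thm:main} therefore gives the bound on $\En(\X^+,\X^-)$ in Theorem~\ref{thm:opt}. The assertion about $\Phi$ follows from Proposition~\ref{prop:upper}, after enlarging the constant in $\kappa$.

In Corollary~\ref{cor:char}, assume (i). We may shrink $\eps$ so that $\eps\le\delta$. Then $N$ in Theorem~\ref{thm:opt} is moderate, which gives (ii).

Next, moving every point by at most $\eps$ changes every distance by at most $2\eps$. Hence $\En(\X^+_\eps,\X^-_\eps)\ge\En(\X^+,\X^-)-8\eps$. So (ii) implies (iii), by Proposition~\ref{prop:upper} applied to $\X^\pm_\eps$ with $\eps=\En(\X^+,\X^-)/16$.

Finally, (iii) implies (i) because the law of $\Phi$ is rotation invariant. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $l=\lceil Ck\log(1/\eps)\rceil$, $d=k+l$, and $\varrho=\sqrt{1-4k\eps^2}\ge\frac12$. For $s\in\{\pm1\}^k$, write $\chi(s)=s_1\cdots s_k$. Let $\bar\mu^\pm$ be the law of $x=(2\eps s,\varrho v)$, where $s$ is uniform subject to $\chi(s)=\pm1$, and $v$ is independent and uniform on $\mathbb S^{l-1}$. With $s,s'$ now uniform on the whole cube,
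\[
\En(\bar\mu^+,\bar\mu^-)=-4\,\E\Big[\chi(s)\chi(s')\sqrt{R-8\eps^2\ip s{s'}}\Big],\qquad R=2-2\varrho^2\ip v{v'}.
\]
The event $\ip v{v'}>\frac12$ has probability at most $e^{-l/8}$. Outside this event, $R\in[1,4]$ and $|8\eps^2\ip s{s'}|\le\eps$. Expand the square root in powers of $8\eps^2\ip s{s'}/R$. The powers of order less than $k$ are orthogonal to $\chi(s)\chi(s')$, and the remaining terms sum to at most $2\eps^k$ in absolute value. Thus $\En(\bar\mu^+,\bar\mu^-)\lesssim\eps^k+e^{-l/8}\lesssim\eps^k$.

Let $\X^\pm$ consist of $K=\lceil\eps^{-k}\rceil$ independent samples from $\bar\mu^\pm$. The expected energy distance of the two empirical measures is at most $\En(\bar\mu^+,\bar\mu^-)+4/K\lesssim\eps^k$. With probability at least $1-K^2e^{-l/8}\ge\frac34$, all pairs with opposite labels satisfy $\ip v{v'}\le\frac12$, and then the sets are $\frac12$-separated. By Markov's inequality, some outcome is $\frac12$-separated and has $\En(\X^+,\X^-)\lesssim\eps^k$.

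On $\X^\pm_\eps$, the polynomial $z_1\cdots z_k$ has sign $\pm$. All of its rotations are homogeneous polynomials of degree $k$. So the map that lists the monomials of degree $k$ separates $\X^\pm_\eps$ in every orientation. Its output dimension is $\binom{d+k-1}k\le(C\log(1/\eps))^k$. \qed

\subsection{Proof of Corollary~\ref{cor:ball}}

For $1\le i\le\ell$, consider the slices
\[
\mathcal S_i^\pm=\big\{z\in\Sph:\dist\big(\tfrac i\ell z,\X^\pm\big)<\eps/2\big\}.
\]
They are $\delta/2$-separated. If $F$ denotes the given map, then $z\mapsto F(\frac i\ell z)$ obliviously separates their $\eps/2$-neighborhoods with probability $p$. Apply Theorem~\ref{thm:opt} with parameters $\delta/2$ and $\eps/2$ and failure probability $\eta/\ell$. The term $\log\ell$ is absorbed by enlarging $C$. With probability at least $1-\eta$, we obtain for every $i$ an affine function of $\Phi$ that has sign $\pm$ on $\mathcal S_i^\pm$. If one of the two slices is empty, a constant function does this.

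Every non-zero $x\in\X^\pm$ satisfies $x/\norm x\in\mathcal S_i^\pm$ for $i=\lceil\ell\norm x\rceil$. We use the $i$-th affine function on the $i$-th block of $\tilde\Phi$. The block $i=0$ is active only at the origin, where a constant suffices. \qed

\end{document}
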